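# The Asymptotic Cost of a Network Epidemic: A Test Vector Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bose, Bodine-Baron, Hassibi and Wierman on the limiting cost of a linearized SIS (Susceptible–Infected–Susceptible) epidemic over a random graph with given expected degrees. As in their work, the expected degrees times the infection rate are sampled from a fixed law on a compact interval of positive numbers. We assume that the system is almost surely stable at every population size, which is their hypothesis, or that it is eventually stable with a uniform margin, which is what their argument uses. Their assumption on resolvent entries is not needed. The proof consists of one identity for an explicit test vector and scalar concentration estimates. It also shows that either stability condition forces the infection rate to vanish, so only the first of their two formulas can occur on the graph. We prove the second formula separately for a uniformly stable model in which a Wigner matrix with small entries replaces the graph's fluctuations.

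## 1. Introduction

The linearized SIS model of Wang et al. [13] describes an infection on a network by the powers of a single matrix. The largest eigenvalue of this matrix decides whether the infection dies out. The cost of the infection is a finer quantity, since it adds up the number of infected nodes over all time. Bose et al. [5] stated a formula for the limiting cost per node on a random graph with given expected degrees. Their derivation writes the adjacency matrix as a rank-one perturbation of a weighted Wigner matrix, and uses Schur complements, eigenvalue interlacing, and the inequalities of Talagrand and McDiarmid. It also assumes that the off-diagonal entries of three resolvents have negligible sums.

Up to a constant, the cost is the average Katz centrality of the graph, and the closest rigorous results concern that quantity. Dasaratha [9] and Avella-Medina et al. [2] compare the centralities of a random graph with those of its mean. They use operator-norm estimates, such as that of Chung and Radcliffe [8], and need expected degrees of order at least $\log n$. For a subcritical mean matrix and degrees much larger than $\log n$, [9, Theorem 2] yields the first formula of [5] as a limit in probability. The same expression appears as a rank-one approximation in Bartolucci et al. [3], and as a mean component size in Janson and Riordan [11].

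Our main contribution is an elementary proof of [5, Theorem 1], in the model of that paper and without its resolvent assumption (Theorem 1). We treat both almost sure stability at every size and eventual stability with a uniform margin. The second case includes stable networks whose expected degrees grow more slowly than $\log n$. We also prove the second formula of [5] for a uniformly stable Wigner model (Theorem 2). That result is not used in the proof of Theorem 1.

The simplification comes from applying the random matrix to one explicit vector. This gives an exact formula for the cost, whose error term is a weighted average of sums of independent random variables. No estimate of the norm or the spectrum of the centered adjacency matrix is required.

The ingredients have precedents. Pairing a residual with the solution of the adjoint equation is standard in numerical analysis; see Becker and Rannacher [4]. Draief et al. [10] use positivity of the resolvent to bound epidemic sizes, and Chung et al. [7] use weighted row sums to bound the largest eigenvalue in this graph model. The effect of high-degree nodes on that eigenvalue, which rules out the second case of [5], is well known; see Krivelevich and Sudakov [12].

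Sections 2 and 3 describe the network and the infection. Section 4 computes the cost. Section 5 contains two extensions, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Network Model

We use the model and scaling of [5, Sections 2 and 4.1]. At population size $n$, the infection rate is $\beta_n\in(0,1]$ and node $i$ has expected degree $v_i/\beta_n$. The weights $v_1,\dots,v_n$ are independent samples from a fixed law $p$ on $[v_{\min},v_{\max}]\subset(0,\infty)$. Write
$$v=(v_1,\dots,v_n)^T,\qquad \mu=\Big(\sum_i v_i\Big)^{-1},\qquad \bar v=\mathbb E v_1 .$$
Given $v$, the entries $A_{ij}=A_{ji}\in\{0,1\}$, $i\le j$, of the adjacency matrix are independent, with
$$\Pr(A_{ij}=1\mid v)=q_{ij}:=\frac{\mu v_iv_j}{\beta_n}. \tag{1}$$
The model presupposes that $q_{ij}\le1$. Thus $\mathbb E[\beta_nA\mid v]=\mu vv^T$.

We assume nothing about the joint law of the networks for different $n$. For every bounded measurable $f$, Bernstein's inequality (stated in Appendix A) and the Borel–Cantelli lemma give
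$$\frac1n\sum_i f(v_i)\to\mathbb E f(v_1)\quad\text{a.s.} \tag{2}$$

## 3. Infection Model

Let $\delta\in(0,1]$ be the recovery rate and $\alpha>0$ the initial infection probability. Write $\mathbf 1$ for the all-ones vector. The linearized dynamics are
$$P(t+1)=MP(t),\qquad P(0)=\alpha\mathbf 1,\qquad M=(1-\delta)I+\beta_nA .$$
All our results concern this linear system.

We use $\|\cdot\|$ for the Euclidean and operator norms, and call $M$ *stable* if $\|M\|<1$. Since $A$ is symmetric and nonnegative, $\|M\|=1-\delta+\beta_n\|A\|$. Stability therefore means $\beta_n\|A\|<\delta$.

## 4. Epidemic cost

Each infected node costs $c_d>0$ per time step. For stable $M$, the total cost per node is
$$C_D(n)=\alpha c_d\,\frac{\mathbf 1^Ty}{n},\qquad y:=\sum_{t\ge0}M^t\mathbf 1=(I-M)^{-1}\mathbf 1 . \tag{3}$$
Since $M\ge(1-\delta)I\ge0$ entrywise, we have
$$y_i\ge1/\delta\quad\text{for all } i. \tag{4}$$

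### 4.1. Asymptotic cost on the random graph

We first recall the statement of [5, Theorem 1]. Put $\kappa=\lim_n\sqrt{\beta_n}/(\delta\sqrt{\bar v})$. Its hypotheses are finite variance of the degree law, almost sure stability for all $n$, and the resolvent condition [5, Assumption 1]. Its conclusion is that, almost surely,
$$\lim_{n\to\infty}C_D(n)=\frac{\alpha c_d}{\delta}\left(1-\frac{\bar v^2}{\mathbb Ev_1^2-\delta\bar v}\right) \tag{5}$$
if $\kappa=0$, and
$$\lim_{n\to\infty}C_D(n)=\frac{\alpha c_d}{\delta}\left(1+\kappa^2F^2-\frac{\kappa^2F^2}{1-\bar v/F-\delta\kappa^2\bar v}\right) \tag{6}$$
if $\kappa\ne0$, where
$$F=\mathbb E\,\frac{1}{v_1^{-1}-\kappa^2F}. \tag{7}$$

We consider two stability conditions.

**(S1)** For every $n$, the matrix $M$ is almost surely stable.

**(S2)** Almost surely, $\limsup_n\|M\|<1$.

**Theorem 1.** *In the model of Sections 2 and 3, suppose that (S1) or (S2) holds. Then $\beta_n\to0$, so $\kappa=0$. Moreover $\mathbb Ev_1^2\le\delta\bar v$, and (5) holds almost surely, its right side being read as $+\infty$ in case of equality.*

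Condition (S1) is the hypothesis stated in [5]. Theorem 1 therefore contains the whole of [5, Theorem 1]: it proves the first case and shows that the hypotheses exclude the second. Taken literally, (S1) is strong, because it applies to every graph of positive probability. We include (S2) because it allows sparse networks, and because the appendix of [5] uses stability in the form $I-M\succeq\epsilon I$ with $\epsilon$ independent of $n$.

**Proof of Theorem 1.** Define
$$R_n=\mu v^Tv,\qquad u=(\delta-R_n)\mathbf 1+v,\qquad z=(\beta_nA-\mu vv^T)u .$$
The test vector $u$ is chosen so that $\mu vv^Tu=(\delta-R_n)v+R_nv=\delta v$. Hence
$$(I-M)u=\delta u-\delta v-z=\delta(\delta-R_n)\mathbf 1-z. \tag{8}$$
Suppose $M$ is stable, and multiply (8) on the left by $y^T/n$. Since $y^T(I-M)=\mathbf 1^T$, we obtain
$$\delta-R_n+\frac{\mathbf 1^Tv}{n}=\big[\delta(\delta-R_n)-e_n\big]\,\frac{C_D(n)}{\alpha c_d},\qquad e_n:=\frac{y^Tz}{y^T\mathbf 1}. \tag{9}$$

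It remains to show that $e_n\to0$. We use the following estimates, proved in Appendix A.

**Lemma 1.** *In the model of Sections 2 and 3:*

*(a) If $\Pr(M\text{ is stable})\to1$, then $\beta_n\to0$.*

*(b) If $\beta_n\log n\to0$, then $\max_i|z_i|\to0$ a.s.*

*(c) If $\beta_n\to0$, then $\|z\|^2/n\to0$ a.s.*

Assume (S1). Every $q_{ij}$ is positive, so $A=\mathbf 1\mathbf 1^T$ has positive probability. Stability for this matrix gives $\beta_n<\delta/n$. By (4), $e_n$ is a weighted average of the $z_i$ with positive weights. Part (b) then gives
$$|e_n|\le\max_i|z_i|\to0\quad\text{a.s.}$$

Assume (S2). Then $\Pr(M\text{ is stable})\to1$, so $\beta_n\to0$ by part (a). We have $\|y\|\le\sqrt n/(1-\|M\|)$, and $y^T\mathbf 1\ge n/\delta$ by (4). The Cauchy–Schwarz inequality and part (c) give
$$|e_n|\le\frac{\delta}{1-\|M\|}\cdot\frac{\|z\|}{\sqrt n}\to0\quad\text{a.s.}$$

Now let $n\to\infty$ in (9). By (2), $\mathbf 1^Tv/n\to\bar v$ and $R_n\to R:=\mathbb Ev_1^2/\bar v$ almost surely. If $R=\delta$, the left side tends to $\bar v>0$ and the bracket tends to zero, so the positive quantity $C_D(n)$ tends to $+\infty$. Otherwise,
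$$C_D(n)\to\frac{\alpha c_d}{\delta}\left(1+\frac{\bar v}{\delta-R}\right)\quad\text{a.s.},$$
which is (5). In this case $R<\delta$, because $C_D(n)\ge\alpha c_d/\delta$ by (4). $\square$

One might assume only that, almost surely, $M$ is stable for all large $n$. This still forces $\kappa=0$, by Lemma 1(a). It also implies (S2) at every larger recovery rate. So, for given networks and infection rates, there is at most one value of $\delta$ at which this weaker condition holds and (S2) fails. At that value the proof gives (5) if $\beta_n\log n\to0$, and we make no claim about the limit otherwise.

### Example: The Erdős–Rényi network

Let all weights equal $\bar v$, so that the expected degree is $\bar v/\beta_n$. Then $u=\delta\mathbf 1$, and (9) becomes
$$C_D(n)=\frac{\alpha c_d}{\delta-\beta_n\tilde d},$$
where $\tilde d$ is the average of the node degrees with weights $y_i$. Under (S1) or (S2), the proof shows that $\beta_n\tilde d\to\bar v$ almost surely. For $\bar v<\delta$, the limiting cost is $\alpha c_d/(\delta-\bar v)$.

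## 5. Extensions

### 5.1. A sufficient condition for stability

When the expected degrees grow faster than $\log n$, the same test vector verifies the hypothesis of Theorem 1.

**Corollary 1.** *If $\beta_n\log n\to0$ and $\mathbb Ev_1^2<\delta\bar v$, then (S2) holds, and hence so does (5).*

**Proof.** Here $R<\delta$. By (8) and Lemma 1(b), almost surely for all large $n$ we have, entrywise,
$$0<u\le(\delta+v_{\max})\mathbf 1,\qquad Mu\le u-\tfrac12\delta(\delta-R)\mathbf 1 .$$
Thus $Mu\le(1-\epsilon)u$ for a fixed $\epsilon>0$. Taking the inner product with a nonnegative Perron eigenvector of $M$ gives $\|M\|\le1-\epsilon$. $\square$

### 5.2. The second formula

Although (6) never occurs for a stable graph model, it is correct for the matrix model that motivates it. With $V=\operatorname{diag}(v)$, the decomposition used in [5] is
$$M=(1-\delta)I+\mu vv^T+\delta T,\qquad T=\kappa_nV^{1/2}CV^{1/2},\qquad \kappa_n=\frac{\sqrt{n\beta_n\mu}}{\delta}, \tag{10}$$
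and $C$ is treated there as a Wigner matrix. For the graph with $\kappa>0$, the entries of $C$ at the edges are of order one. We now take them to be of order $n^{-1/2}$.

**Theorem 2.** *Let $v$ be as in Section 2, and suppose $\beta_n$ has a positive limit. Let $C$ be a real symmetric matrix whose entries $C_{ij}$, $i\le j$, are, given $v$, independent with mean zero and variance $1/n$. Suppose $|C_{ij}|\le L/\sqrt n$ for a constant $L$. Define $M$ by (10) and $C_D(n)$ by (3). If (S2) holds, then (6) holds almost surely, with $F$ the smallest positive solution of (7).*

**Proof.** We use the following counterpart of [5, Lemma 1]. It is proved in Appendix B without any assumption on off-diagonal entries of resolvents.

**Lemma 2.** *Under the hypotheses of Theorem 2, equation (7) has a smallest positive solution $F$. Almost surely, $G=(I-T)^{-1}$ exists for large $n$, and*
$$\frac{\mathbf 1^TG\mathbf 1}{n}\to s_0:=1+\kappa^2F^2,\qquad \frac{\mathbf 1^TGv}{n}\to s_1:=F,\qquad \frac{v^TGv}{n}\to s_2:=\frac{1-\bar v/F}{\kappa^2}.$$

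Put $h_n=\mu v^Ty$. The equation $(I-M)y=\mathbf 1$ becomes
$$\delta y=G\mathbf 1+h_nGv .$$
Multiplying by $v^T/n$ gives $h_n(\delta\bar v-s_2+o(1))=s_1+o(1)$. By (S2) the sequence $h_n$ is bounded, and $s_1>0$. Hence $\delta\bar v\ne s_2$ and $h_n\to s_1/(\delta\bar v-s_2)$. Multiplying instead by $\mathbf 1^T/n$ gives
$$\frac{\delta\,C_D(n)}{\alpha c_d}\to s_0+\frac{s_1^2}{\delta\bar v-s_2}\quad\text{a.s.}$$
Substituting the values of $s_0,s_1,s_2$ yields (6). $\square$

## 6. Conclusion

Under either (S1) or (S2), the limiting cost on the random graph follows from the identity (9) and scalar concentration. Stability forces the expected degrees to diverge, and the limit then depends on the weight law only through its first two moments. The fixed point equation (7) is needed only for the Wigner model of Theorem 2.

## Appendix A. Proof of Lemma 1

We use Bernstein's inequality [6, Chapter 2]. Let $X$ be a sum of independent centered random variables, each bounded in absolute value by $B$, with total variance at most $\sigma^2$. Then, for $t>0$,
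$$\Pr(|X|\ge t)\le2\exp\left(-\frac{t^2}{2(\sigma^2+Bt/3)}\right).$$
Throughout this appendix we condition on $v$. All bounds are uniform in $v$, so they also hold unconditionally.

**Proof of (a).** Suppose $\beta_n\ge b>0$ along a subsequence, and fix an integer $D\ge\delta^2/b^2$. The degree of a node is the squared norm of a column of $A$, so it is at most $\|A\|^2$. Along the subsequence, stability therefore forces every degree to be less than $D$.

By (1), $q_{ij}\ge c/n$ with $c=v_{\min}^2/v_{\max}$. Let $k=\lfloor n/2\rfloor$. For each $i\le k$, count the neighbors of $i$ among $k+1,\dots,2k$. These $k$ counts are independent. Each stochastically dominates a $\operatorname{Binomial}(k,c/n)$ variable, whose law tends to $\operatorname{Poisson}(c/2)$. For large $n$, each count is therefore at least $D$ with probability at least some fixed $\eta>0$. Hence $\Pr(M\text{ is stable})\le(1-\eta)^k\to0$ along the subsequence, a contradiction.

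**Proof of (b).** Since $R_n$ is a weighted average of the $v_i$, we have $|u_j|\le K:=\delta+v_{\max}$. The terms of
$$z_i=\sum_j\beta_n(A_{ij}-q_{ij})u_j$$
are independent, centered, and bounded by $K\beta_n$. Their total variance is at most $K^2\beta_n^2\sum_jq_{ij}=K^2\beta_nv_i\le K^3\beta_n$. So any sum $X$ of a fixed subset of these terms satisfies
$$\mathbb EX^2\le K^3\beta_n,\qquad \Pr(|X|\ge t)\le2\exp\left(-\frac{t^2}{2\beta_n(K^3+Kt)}\right). \tag{11}$$
If $\beta_n\log n\to0$, then for each fixed $t>0$ the last bound is eventually at most $n^{-3}$. A union bound over $i$ and the Borel–Cantelli lemma prove (b).

**Proof of (c).** Write $z=z'+z''$, where $z'_i$ contains the terms with $j\ge i$ and $z''_i$ those with $j<i$. Different coordinates of $z'$ involve disjoint sets of edges, so they are independent. Since $\beta_n\le1$, the tail bound in (11) bounds their eighth moments by a constant.

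The variables $\xi_i=(z_i')^2-\mathbb E(z_i')^2$ are thus independent and centered, with $\mathbb E\xi_i^4\le K'$ for a constant $K'$. Expanding the fourth power gives
$$\mathbb E\Big(\frac1n\sum_i\xi_i\Big)^4\le\frac{3K'}{n^2}.$$
As in Cantelli's strong law, Markov's inequality and the Borel–Cantelli lemma give $n^{-1}\sum_i\xi_i\to0$ a.s. By (11),
$$\frac{\|z'\|^2}{n}\le K^3\beta_n+\frac1n\sum_i\xi_i\to0\quad\text{a.s.}$$
The same argument applies to $z''$, which proves (c). $\square$

## Appendix B. Proof of Lemma 2

We use Wigner's count of walks (see [1, Section 2.1]), keeping track of the weights. The numbers $\kappa_n$ are uniformly bounded, and $\kappa_n\to\kappa$ a.s. by (2). Define $m_0(x)=1$ and
$$m_\ell(x)=\kappa^2x\sum_{j=0}^{\ell-1}\mathbb E[v_1m_j(v_1)]\,m_{\ell-1-j}(x). \tag{12}$$
Equivalently, $m_\ell(x)$ is the sum, over plane rooted trees with $\ell$ edges, of $\mathbb E\prod_{\text{edges }ab}\kappa^2x_ax_b$. Here the root has weight $x$, and the other nodes have independent weights with law $p$. Deleting the first edge at the root gives the recursion (12).

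**Moments.** Let $f(x)$ be one of $1$, $x$, $1+x$, and let $\mathbf f=(f(v_i))_i$. We claim that, almost surely,
$$Z_k:=\frac{\mathbf f^TT^k\mathbf f}{n}\to\begin{cases}\mathbb E[f(v_1)^2m_{k/2}(v_1)],&k\text{ even},\\0,&k\text{ odd}.\end{cases} \tag{13}$$
Condition on $v$ and expand $Z_k$ over walks $i_0,\dots,i_k$, counting loops as edges. Each term is $O(n^{-1-k/2})$. Its mean is zero unless every edge of the walk is used at least twice, in which case the walk has at most $k/2+1$ nodes. Those with fewer nodes contribute $O(n^{-1/2})$ in total.

The remaining walks have $k=2\ell$ and trace the contour of a plane rooted tree with $\ell$ edges and distinct labels. Such a term has mean
$$n^{-1-\ell}f(v_{i_0})^2\prod_{\text{edges }ab}\kappa_n^2v_av_b .$$
Allowing repeated labels changes the sum by $O(1/n)$. For each tree, the sum then factors into empirical averages. By (2), $\mathbb E[Z_k\mid v]$ converges almost surely to the right side of (13).

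Next expand the conditional fourth central moment of $Z_k$ over quadruples of walks. Each term is $O(n^{-4-2k})$. It vanishes unless every edge is used at least twice in total and every walk shares an edge with another. The union of the walks then has at most $2k$ edges and at most two components, hence at most $2k+2$ nodes. The fourth central moment is therefore $O(n^{-2})$, and the Borel–Cantelli lemma proves (13).

**The resolvent.** Fix a realization on which (S2) and all the limits (13) hold. For some $\epsilon>0$ and all large $n$, the matrix
$$\delta(I-T)=I-M+\mu vv^T$$
has its spectrum in $[\epsilon,2+v_{\max}]$. So the spectrum of $T$ lies in a fixed compact interval $J\subset(-\infty,1)$.

The spectral measure of $T$ at the vector $\mathbf f/\sqrt n$ has moments $Z_k$. By (13) and polynomial approximation, these measures converge weakly to a measure $\nu$ on $J$. The odd moments of $\nu$ vanish, so $\nu$ is symmetric, and its support is a compact subset of $(-1,1)$. With $m=\sum_\ell m_\ell$, it follows that
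$$\frac{\mathbf f^TG\mathbf f}{n}\to\int\frac{d\nu(t)}{1-t}=\sum_{k\ge0}\int t^k\,d\nu(t)=\mathbb E[f(v_1)^2m(v_1)]<\infty .$$
By polarization, the three quantities in the lemma converge to $\mathbb E[v_1^jm(v_1)]$ for $j=0,1,2$.

**The limits.** Set $F=\mathbb E[v_1m(v_1)]\in(0,\infty)$. Summing (12) gives
$$m(v_1)=1+\kappa^2Fv_1m(v_1). \tag{14}$$
Thus $m(v_1)=(1-\kappa^2Fv_1)^{-1}$ almost surely, with a positive denominator, and $F$ solves (7). Taking expectations in (14) gives $\mathbb Em(v_1)=1+\kappa^2F^2=s_0$. Multiplying (14) by $v_1$ first gives $F=\bar v+\kappa^2F\,\mathbb E[v_1^2m(v_1)]$, so $\mathbb E[v_1^2m(v_1)]=s_2$.

Finally, suppose $F'\in(0,F]$ also solves (7). Then $m'(v_1)=(1-\kappa^2F'v_1)^{-1}$ is almost surely positive and satisfies
$$m'(v_1)=1+\kappa^2v_1\,\mathbb E[v_1m'(v_1)]\,m'(v_1).$$
Induction using (12) gives $\sum_{\ell\le N}m_\ell(v_1)\le m'(v_1)$ for every $N$. Hence $F\le F'$, and $F$ is the smallest positive solution. $\square$
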